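\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Cost of Truncating Distribution Parameters in Lossless Transport Networks with Independent Demands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study demand tracking on tree networks with constant velocities, no damping, and $n$ independent Jacobi demands with values in $[0,1]$ and means at least $\theta$. The best-informed strategy of G\"ottlich and Schillinger may ask for negative distribution parameters, which are then truncated. On networks with two outgoing arcs per junction, we prove that the worst-case ratio of its error to the optimal error has order $n^{1-2\theta}$ for $\theta<1/2$, $\log n$ for $\theta=1/2$, and $1$ for $\theta>1/2$. The lower bound holds for every way of correcting the negative parameters. In contrast, an explicit rule with the same inflow and the same forecasts is within a factor $2/\theta$ of the optimum on every tree.
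\end{abstract}

\section{Introduction}

In a supply network, goods or energy are injected before the demand they will meet is known. Forecasts improve during transport, and each junction offers a chance to react. The reaction is limited, because a junction cannot send a negative flux into an arc. This article asks how much is lost if that restriction is first ignored and enforced afterwards.

Optimal inflow control under uncertain demand was studied for a single line in \cite{GKL}. G\"ottlich and Schillinger \cite{GS} extend it to trees with Jacobi demands. Their best-informed strategy, MS3, recomputes the distribution parameters at each junction from the latest forecasts. They observe that the resulting formula can be negative and propose to truncate it. Their simulations also suggest a base error that remains however often the forecasts are updated. Later work treats nonlinear damping with shares fixed at injection \cite{GS22}, and the irreducible error on one line with random velocity \cite{GS26}. These papers do not compare the truncated strategy with the optimal feasible control.

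In inventory theory, permitting negative allocations is known as the balance assumption. It is a classical source of lower bounds and of linear rationing rules \cite{ES,FZ,vdH}, and its effect is studied numerically in \cite{DKH}. Explicit linear-quadratic controllers for transport with delays are derived in \cite{HPR}. For other objectives, it is known that re-solving a relaxed problem can perform poorly \cite{BW} and that proportional rationing has worst-case guarantees \cite{MNR}. We use both the relaxation and proportional rationing. We know of no earlier guarantee for the present tracking problem that is uniform over trees.

Throughout, velocities are constant, there is no damping, and the $n$ demands are independent with means at least $\theta\in(0,1)$. Put
\[
\Lambda_\theta(n)=\sum_{k=1}^n k^{-2\theta}\asymp
\begin{cases} n^{1-2\theta},&\theta<1/2,\\ \log n,&\theta=1/2,\\ 1,&\theta>1/2.\end{cases}
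\]
Our main result, Theorem \ref{thm:main}, says that on trees with two outgoing arcs per junction, truncated MS3 loses a factor of order exactly $\Lambda_\theta(n)$ in the worst case. No other correction of the negative parameters improves this order. The examples have identically distributed demands whose ratio of squared volatility to mean reversion speed is $\log^2 n$.

The loss is avoidable. Sharing surpluses equally and shortages proportionally is within a factor $2/\theta$ of the optimum, for every tree and every update schedule (Theorem \ref{thm:mixed}). The difference is also large in absolute terms. For $\theta<1/2$ and large $n$, we construct a network in which truncated MS3 delivers nothing to order $n^{(1-2\theta)/(2-2\theta)}$ consumers with probability at least $1/3$. Under the new rule, the mean squared errors of all $n$ consumers in that network add up to at most $2\log n$ (Theorem \ref{thm:black}).

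Section \ref{sec:model} describes the model and the strategies. Section \ref{sec:base} computes the base error and analyzes the new rule. Section \ref{sec:lower} contains the lower bounds for MS3, and Section \ref{sec:upper} the matching upper bound. One longer estimate is proved in the Appendix.

\section{Model description}\label{sec:model}

We write $c_\theta$ and $K_\theta$ for positive constants that depend only on $\theta$ and may change from line to line. The threshold in ``for large $n$'' also depends only on $\theta$.

\subsection{Network, demands and information}

The network is a directed tree whose source $v_0$ has one outgoing arc, numbered $1$. Arc $i$ leads from $v_{p(i)}$ to $v_i$. It has length $1$ and carries a density satisfying $z^{(i)}_t+\lambda_i z^{(i)}_x=0$ with a constant $\lambda_i>0$. Let $J$ and $C$ be the index sets of the junctions and of the consumers (the leaves), with $n=|C|\ge2$. Let $C_i$ be the set of consumers supplied through arc $i$, and $n_i=|C_i|$. The set of arcs leaving $v_i$ is $J_i^{\rm out}$. We assume that it has at least two elements for $i\in J$, since a junction with one outgoing arc can be removed by adding travel times.

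The demands are independent Jacobi processes
\[
dD^r_t=\kappa_r(\theta_r(t)-D^r_t)\,dt+\sigma_r\sqrt{D^r_t(1-D^r_t)}\,dW^r_t,\qquad r\in C,\quad t\ge0,
\]
with $\kappa_r>0$, $\sigma_r\ge0$, $\theta_r(t)\in[0,1]$ and possibly random $D^r_0\in[0,1]$. They generate the filtration $(\F_t)$. Our standing assumption is
\begin{equation}\label{eq:load}
\E D^r_t\ge\theta\qquad\text{for all $r$ and $t$.}
\end{equation}
It holds if $\E D_0^r\ge\theta$ and $\theta_r(t)\ge\theta$.

Demands are reported at a deterministic, locally finite set of update times containing $0$. In time arguments, $\lfloor t\rfloor$ denotes the last update time not after $t$. An \emph{admissible control} consists of a square integrable inflow $u(t)\ge0$ and distribution parameters $\alpha_{i,k}(t)\in[0,1]$ with $\sum_{k\in J_i^{\rm out}}\alpha_{i,k}(t)=1$. All of them are jointly measurable, and $\F_{\lfloor t\rfloor}$-measurable for each $t$.

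Fix an injection time $s$. Its characteristic reaches $v_i$ at a time $t_i$, and $t_i-s$ does not depend on $s$. Along the characteristic, the flux $x_i$ on arc $i$ is constant, with
\[
x_1=u(s),\qquad x_k=\alpha_{i,k}(t_i)\,x_i\quad(k\in J_i^{\rm out}).
\]
Thus a junction splits $x_i$ into nonnegative parts. The tracking error is
\[
H=\int_0^T H(s)\,ds,\qquad H(s)=\sum_{r\in C}\E\big(D^r_{t_r}-x_r\big)^2 .
\]
This is the objective of \cite{GS}, with each consumer observed during the window in which the controlled inflow arrives, as in \cite[Section 3]{GS22}. Let $H^*$ be the infimum of $H$ over all admissible controls.

Set $\hat t_0=\lfloor s\rfloor$, $\hat t_i=\lfloor t_i\rfloor$ for $i\in J$, and $\hat t_r=t_r$ for $r\in C$. With $C_0=C$, the forecasts at $v_i$ are
\[
M^i_r=\E\big[D^r_{t_r}\,\big|\,\F_{\hat t_i}\big],\qquad r\in C_i .
\]
For each $r$ they form a martingale in $[0,1]$ along the path to $v_r$, which ends at $D^r_{t_r}$. The martingales of different consumers are independent.

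\subsection{The strategy MS3 and its repairs}

At a junction $v_i$ with forecasts $m=M^i$, write
\[
F=\sum_{r\in C_i}m_r,\qquad \Delta=F-x_i,\qquad
F_k=\sum_{r\in C_k}m_r,\qquad \delta_k=F_k-x_k\quad(k\in J_i^{\rm out}).
\]
Splitting the flux is the same as splitting the predicted shortage $\Delta$ into parts $\delta_k\le F_k$. In our setting, MS3 \cite[Section 5.3, Lemma 5.1]{GS} is given by
\begin{align}
u(s)&=\sum_{r\in C}M^0_r,\label{eq:inflow}\\
\delta_k&=\frac{n_k}{n_i}\,\Delta .\label{eq:equal}
\end{align}
It plans the supply $m_r-\Delta/n_i$ for consumer $r$.

A \emph{repair} of MS3 is any admissible control with inflow \eqref{eq:inflow} that uses \eqref{eq:equal} at a junction whenever all the resulting fluxes $x_k$ are nonnegative. There are two natural examples.
\begin{itemize}
\item \emph{Truncation}, proposed in \cite{GS}, replaces the negative fluxes by $0$ and rescales the others.
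\item \emph{Projection} solves the junction problem of \cite{GS} with the constraint $\alpha_{i,k}\in[0,1]$. That is, it minimizes $\sum_k\delta_k^2/n_k$ subject to $\sum_k\delta_k=\Delta$ and $\delta_k\le F_k$. The solution is
\begin{equation}\label{eq:proj}
\delta_k=\min(F_k,\xi n_k),\qquad\text{with $\xi$ chosen so that }\textstyle\sum_k\delta_k=\Delta .
\end{equation}
\end{itemize}
The two coincide at junctions with two outgoing arcs.

A \emph{weak repair} is defined like a repair, but has to use \eqref{eq:equal} only when all planned supplies $m_r-\Delta/n_i$ are nonnegative. Every repair is a weak repair. So is the strategy that re-solves the junction problem with a sign constraint for each downstream consumer.

\subsection{Facts about the Jacobi process}\label{sec:jacobi}

Suppose that the coefficients are constants $\kappa,\theta,\sigma>0$. We use the following standard facts, see \cite{FS} and \cite[Section 3]{GS}. The law of $D_t$ converges to the Beta distribution with parameters $a=2\kappa\theta/\sigma^2$ and $b=2\kappa(1-\theta)/\sigma^2$. This distribution has mean $\theta$ and variance $V=\theta(1-\theta)\sigma^2/(2\kappa+\sigma^2)$. Started from it, the process is stationary and reversible. For any start,
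\[
\E[D_{t+d}\mid\F_t]=\theta+e^{-\kappa d}(D_t-\theta),\qquad \Var(D_{t+d}\mid\F_t)\le\sigma^2d/4 .
\]
If $2\kappa\le\sigma^2$, the stationary distribution satisfies
\begin{equation}\label{eq:tail}
P(D>y)\le\theta+a\log(1/y),\qquad 0<y<1 .
\end{equation}
Indeed, $P(D>y)\le\E D+\E[(1-D)\one_{D>y}]$. Since $b\le1$, the normalizing Beta integral is at least $1/a$. So the last term is at most $a\int_y^1dx/x$.

\section{The base error and a strategy close to it}\label{sec:base}

\subsection{A lower bound for all controls}

Dropping the sign constraints gives a benchmark, in the spirit of \cite{ES,FZ}. Define
\[
B_i(s)=\frac1{n_i}\sum_{r\in C_i}\E\big(M^i_r-M^{p(i)}_r\big)^2,\qquad
B(s)=\sum_{i\in J\cup C}B_i(s),\qquad B=\int_0^TB(s)\,ds .
\]

\begin{lemma}\label{lem:base}
Every admissible control has $H(s)\ge B(s)$. If negative fluxes are allowed, then \eqref{eq:inflow} and \eqref{eq:equal} give $H(s)=B(s)$.
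\end{lemma}

\begin{proof}
Let $\delta_i=\sum_{r\in C_i}M_r^{p(i)}-x_i$ and $\Delta_i=\sum_{r\in C_i}M_r^i-x_i$. The flux $x_i$ is $\F_{\hat t_{p(i)}}$-measurable. Orthogonality of martingale increments and independence therefore give $\E\Delta_i^2/n_i=\E\delta_i^2/n_i+B_i(s)$. Summing over all arcs yields
\[
H(s)=B(s)+\frac{\E\delta_1^2}{n}+\sum_{i\in J}\E\Big[\sum_{k\in J_i^{\rm out}}\frac{\delta_k^2}{n_k}-\frac{\Delta_i^2}{n_i}\Big].
\]
Each bracket is nonnegative by the Cauchy--Schwarz inequality and vanishes under \eqref{eq:equal}. Under \eqref{eq:inflow} we have $\delta_1=0$.
\end{proof}

For $r\in C$ and any update schedule, $B_r(s)\ge\E\Var(D^r_{t_r}\mid\F_{t_{p(r)}})$. In our setting, this confirms the base error suggested by the simulations in \cite{GS}.

\subsection{Comparison by potentials}

Both of our upper bounds rest on the next lemma. For $x\ge0$ and $m\in[0,1]^{C_i}$ we again write $F=\sum_rm_r$ and $\Delta=F-x$.

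\begin{lemma}\label{lem:pot}
Consider an admissible control with inflow \eqref{eq:inflow}. Suppose that there are a constant $K$ and continuous functions $\Phi_i(x,m)$, $i\in J\cup C$, with the following properties.
\begin{enumerate}
\item[(P1)] $\Phi_1=0$ when $\Delta=0$, and $\Phi_r\ge\Delta^2$ for $r\in C$.
\item[(P2)] At each junction, the chosen fluxes satisfy $\sum_{k\in J_i^{\rm out}}\Phi_k(x_k,m|_{C_k})\le\Phi_i(x_i,m)$ for $m=M^i$.
\item[(P3)] For each $i$ and $r\in C_i$ there is a bounded measurable $L\ge0$, depending only on $(m_l)_{l\ne r}$, such that $\Phi_i-Lm_r^2$ is concave in $m_r$. Moreover, $\E L\le K/n_i$ whenever these $m_l$ are independent random variables in $[0,1]$ with means at least $\theta$.
\end{enumerate}
Then $H(s)\le KB(s)$.
\end{lemma}

\begin{proof}
Fix an arc $i$. Pass from $M^{p(i)}$ to $M^i$ by revealing, for one consumer $r\in C_i$ after another, the path of $D^r$ between $\hat t_{p(i)}$ and $\hat t_i$. In the step for $r$, the flux $x_i$ and the current values of the other coordinates are known. The increment $I_r=M_r^i-M_r^{p(i)}$ has conditional mean zero.

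By (P3) and Jensen's inequality, the step increases $\E\Phi_i$ by at most $\E[LI_r^2]$. The other coordinates are independent of each other and of $I_r$, and they have means at least $\theta$ by \eqref{eq:load}. Hence $\E[LI_r^2]\le K\,\E I_r^2/n_i$, and
\[
\E\Phi_i(x_i,M^i)\le\E\Phi_i\big(x_i,M^{p(i)}|_{C_i}\big)+KB_i(s).
\]
Sum over all arcs and apply (P2) and (P1).
\end{proof}

\subsection{Equal surpluses and proportional shortages}

The \emph{mixed rule} uses the inflow \eqref{eq:inflow} and the fluxes
\[
x_k=\begin{cases}
F_k+\dfrac{n_k}{n_i}(x_i-F),&x_i\ge F,\\[2mm]
\dfrac{F_k}{F}\,x_i,&x_i<F .
\end{cases}
\]
It is always admissible and needs the same data as MS3.

\begin{theorem}\label{thm:mixed}
For every tree, every update schedule and all independent demands satisfying \eqref{eq:load}, the mixed rule has $H(s)\le\frac2\theta B(s)$. In particular, it has $H\le\frac2\theta H^*$, and $B\le H^*\le\frac2\theta B$.
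\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:pot} to
\[
\Phi_i=\frac{\Delta_-^2}{n_i}+\frac{\Delta_+^2}{\max(F,1)},
\]
where $\Delta_\pm$ are the positive and negative parts. Property (P1) is clear. For $\Delta\le0$, (P2) holds with equality. For $\Delta>0$ we have $\delta_k=\Delta F_k/F$, so
\[
\sum_k\frac{\delta_k^2}{\max(F_k,1)}=\frac{\Delta^2}{F^2}\sum_kF_k\min(F_k,1)
\le\frac{\Delta^2\min(F,1)}{F}=\Phi_i .
\]

For (P3), let $F'=F-m_r$ and $L=1/\max(F',1)\ge1/n_i$. The second derivative of $\Phi_i$ in $m_r$ equals $2/n_i$ if $\Delta<0$. If $\Delta>0$, it equals $2$ for $F<1$ and $2x^2/F^3\le2/F$ for $F>1$. In each case it is at most $2L$. The first derivative is continuous except for a jump of $-\Delta_+^2$ at $F=1$. This proves the concavity.

Finally, $t^y\le1-y+yt$ for $t\in(0,1]$ and $y\in[0,1]$. By independence,
\[
\E L\le\E\frac2{1+F'}=2\int_0^1\E\,t^{F'}dt\le2\int_0^1(1-\theta+\theta t)^{n_i-1}dt\le\frac2{\theta n_i}.\qedhere
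\]
\end{proof}

The order $1/\theta$ in the comparison of $H^*$ with $B$ cannot be improved.

\begin{lemma}\label{lem:sharp}
For every $\theta\le1/8$ there is an instance with one junction and $H^*\ge B/(200\,\theta)>0$.
\end{lemma}

\begin{proof}
Take $n=\lceil1/(4\theta)\rceil$ consumers, so that $1/4\le n\theta\le3/8$. All but one have the constant demand $\theta$. The remaining demand starts at $\theta$ and has coefficients $\kappa=1/2$, $\theta$ and $\sigma=1$. Let $D$ be its value at the arrival time. Arc $1$ has travel time $\tau>T=1$, and the other arcs have travel time $\theta^2$. Updates occur at $0$ and at $\tau+j\theta^2$ for $j\ge0$. Then $u(s)$ is deterministic, and $0<B(s)\le\theta/n+\theta^2/2\le5\theta^2$.

If $u(s)\ge1/2$, then $H(s)\ge(u(s)-n\theta)^2/n\ge\theta/24$. Otherwise every supply is below $1/2$, so $H(s)\ge\E(D-1/2)_+^2$. As $\tau\to\infty$, the law of $D$ tends to Beta$(\theta,1-\theta)$, whose density is at least $\sin(\pi\theta)/\pi\ge2\theta/\pi$. The limit of the expectation is thus at least $\theta/(12\pi)$. For large $\tau$ we obtain $H(s)\ge\theta/40$ for all $s\in[0,1]$.
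\end{proof}

\section{Lower bounds for MS3 on comb networks}\label{sec:lower}

The \emph{comb} has a main line $v_0\to w_n\to w_{n-1}\to\dots\to w_1$. Its end $w_1$ is consumer $1$. For $k\ge2$, a side arc leads from $w_k$ to consumer $k$. In this section, $y_k$ is the flux arriving at $w_k$ and $\Delta_k$ is the predicted shortage there. Consumer $k$ receives $y_k-y_{k-1}$, where $y_0=0$.

Here is the idea behind both constructions. Formula \eqref{eq:equal} asks consumer $k$ to absorb the fraction $1/k$ of a shortage. A consumer whose demand is almost zero cannot do so. If only a proportion $\theta$ of the consumers can, the shortage decays like $k^\theta$ as $k$ decreases, and the shortage per remaining consumer grows. The critical value $1/2$ arises from the same kind of linear recursion as in Friedman's urn \cite{Fr}.

We will use that, by Bernoulli's inequality,
\begin{equation}\label{eq:prod}
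\prod_{j=k+1}^{l}\Big(1-\frac pj\Big)\ge\prod_{j=k+1}^{l}\Big(1-\frac1j\Big)^p=\Big(\frac kl\Big)^p,\qquad 0\le p\le1,\quad 1\le k\le l .
\end{equation}

\subsection{Blackouts at the end of the line}

\begin{theorem}\label{thm:black}
Let $\theta<1/2$ and $\nu=(1-2\theta)/(2-2\theta)$. Consider the comb with travel time $1$ on each arc of the main line. Let the travel time of the side arcs and the spacing of the updates be $n^{-2}$. Let the demands be independent and stationary with coefficients $\kappa=1$, $\theta$ and $\sigma=\log n$. Then the following hold for large $n$ and every injection time $s$.
\begin{enumerate}
\item[(a)] Under truncation, with probability at least $1/3$, at least $c_\theta n^\nu$ consumers receive nothing.
\item[(b)] Every weak repair has $H(s)\ge c_\theta n^\nu$.
\item[(c)] The mixed rule has $H(s)\le2\log n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $k\ge2$, let $Y_k$ be the forecast for consumer $k$ at $w_k$. Let $\beta_k$ be the indicator that the demand of this consumer at the last preceding update exceeds $1/n$. The pairs $(Y_k,\beta_k)$ are independent. The forecast horizon is at most $2n^{-2}$, so $\beta_k=0$ implies $Y_k\le2/n$. Also $\E Y_k=\theta$, and $\Var Y_k\to\theta(1-\theta)$ uniformly in $k$ and $s$. By \eqref{eq:tail},
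\[
p:=P(\beta_k=1)\le\theta+1/\log n .
\]
At $w_k$, the forecast for a consumer $j<k$ has horizon at least $k-j$. It is therefore at least $\theta/2$, and it is within $e^{-(k-j)}$ of $\theta$. With $E_k=k\theta-y_k$ we get $|\Delta_k-E_k|\le2$. In the same way, \eqref{eq:inflow} gives $E_n\ge-2$.

\emph{Step 1: a recursion.} Let $d_k=Y_k-(y_k-y_{k-1})$. Admissibility gives $d_k\le Y_k$. Consider the inequality
\begin{equation}\label{eq:star}
d_k\le\min(Y_k,\Delta_k/k).
\end{equation}
It is automatic if $Y_k<\Delta_k/k$, and it holds whenever \eqref{eq:equal} is used. Hence it holds under truncation if $y_{k-1}>0$. It holds under every weak repair if $\Delta_k\le\theta k/2$.

Since $E_{k-1}=E_k+(Y_k-\theta)-d_k$, inequality \eqref{eq:star} implies
\[
E_{k-1}\ge\Big(1-\frac{\beta_k}k\Big)E_k+(Y_k-\theta)-\frac2k-\frac2n .
\]
Let $\ell$ be the integer part of $\theta(1-\theta)n^\nu/800$, and put
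\[
Q_k=\prod_{j=\ell+1}^k\Big(1-\frac{\beta_j}j\Big),\qquad S=\sum_{k=\ell+1}^nQ_{k-1}(Y_k-\theta).
\]
If \eqref{eq:star} holds for all $k>\ell$, iteration gives $E_\ell\ge S-4-2\log n$. But $E_\ell\le\theta\ell$, because $y_\ell\ge0$. So for large $n$, on the event $\{S>2\ell\}$, inequality \eqref{eq:star} fails for some $k>\ell$.

\emph{Step 2: the probability of this event.} Let $q_k=\E Q_k$, $S'=\sum_{k>\ell}q_{k-1}(Y_k-\theta)$ and $\varsigma^2=\Var S'$. By \eqref{eq:prod}, $q_k\ge(\ell/n)^p\ge e^{-1}(\ell/n)^\theta$. For large $n$, the choice of $\ell$ gives
\[
\varsigma^2\ge\tfrac18\,\theta(1-\theta)\,n^{1-2\theta}\ell^{2\theta}\ge100\,\ell^2 .
\]
Furthermore,
\[
\frac{\E Q_k^2}{q_k^2}=\prod_{j=\ell+1}^k\Big(1+\frac{p(1-p)}{(j-p)^2}\Big)\le e^{1/(2\ell)} .
\]
The summands of $S-S'$ are orthogonal, so $\E(S-S')^2\le(e^{1/(2\ell)}-1)\varsigma^2=o(\varsigma^2)$. The summands of $S'$ are independent, centered and bounded by $1$. By the Berry--Esseen theorem, $S'/\varsigma$ and hence $S/\varsigma$ are asymptotically standard normal, uniformly in $s$. Thus $P(S>2\ell)\ge P(S/\varsigma>1/5)\ge1/3$ for large $n$.

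\emph{Step 3: conclusion.} Under truncation, failure of \eqref{eq:star} at some $k>\ell$ forces $y_{k-1}=0$. Then consumers $1,\dots,\ell$ receive nothing, which proves (a).

Under a weak repair, failure at $k$ forces $\Delta_k>\theta k/2$, and so $y_k\le\theta k/2+2$. By Hoeffding's inequality, outside an event of probability at most $\sum_{k>\ell}e^{-\theta^2k/8}=o(1)$, the demands of consumers $1,\dots,k$ at their arrival times sum to at least $3\theta k/4$ for all $k>\ell$. With probability at least $1/4$, the total squared error is therefore at least $(\theta k/4-2)^2/k\ge\theta^2\ell/32$. This proves (b).

The arcs of the main line that supply consumer $r$ have $n_i\ge r$. The mean squared forecast increments of this consumer sum to at most $\theta(1-\theta)$. Each side arc contributes at most $\sigma^2n^{-2}/2$ to $B(s)$. Hence, for large $n$,
\[
B(s)\le\theta(1-\theta)\sum_{r=1}^n\frac1r+\frac{\log^2n}{2n}\le\theta\log n .
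\]
Now (c) follows from Theorem \ref{thm:mixed}.
\end{proof}

\subsection{The largest relative loss}

The relative loss is larger when transport is fast and almost all forecast changes occur on the first arc.

\begin{theorem}\label{thm:lower}
Let $\theta\in(0,1)$, let $n$ be large and let $1/n\le\kappa\le1/2$. Consider the comb with independent stationary demands with coefficients $\kappa$, $\theta$ and $\sigma=1$. There are travel times and equidistant updates such that every repair satisfies, for all $s$,
\[
H(s)\ge c_\theta\,e^{-24\theta\kappa\log^2n}\,\Lambda_\theta(n)\,B(s),\qquad B(s)>0 .
\]
\end{theorem}

\begin{proof}
Give the first arc the travel time $\tau=n^{-6}$. Let all other travel times and the spacing of the updates be $h>0$. Put
\[
X_r=D^r_s,\qquad Y_r=D^r_{s+\tau},\qquad Z_r=Y_r-X_r,\qquad Z=\sum_{r=1}^nZ_r .
\]
Let $\omega$ be the maximum of all $|M^0_r-X_r|$ and of all $|M^i_r-Y_r|$ with $i\ne0$ and $r\in C_i$. By Section \ref{sec:jacobi}, as $h\to0$ we have $\|\omega\|_{L^2}\le\kappa\tau+o(1)$ and $B(s)\to V(1-e^{-2\kappa\tau})$, uniformly in $s$. Since $V\le1/4$, we can fix $h$ so that
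\begin{equation}\label{eq:h}
\|\omega\|_{L^2}\le\tau,\qquad 0<B(s)\le\kappa\tau .
\end{equation}
With $\eta=n^{-5}$, define
\[
\beta_r=\one_{\{\max(X_r,Y_r)>\eta\}},\qquad P_k=\prod_{j=k+1}^n\Big(1-\frac{\beta_j}j\Big),\qquad G=\sum_{k=1}^n\frac{P_k^2}{k^2}\le2 .
\]

\emph{Step 1: a pathwise bound.} Let $d_k=Y_k-(y_k-y_{k-1})$ and $E_k=d_1+\dots+d_k$. Let $|d|$ be the Euclidean norm of $(d_1,\dots,d_n)$. Then $|\Delta_k-E_k|\le k\omega$ and $E_n\ge Z-n\omega$.

Suppose first that at some $w_k$, formula \eqref{eq:equal} assigns a negative flux to the main line. Then $\Delta_k$ exceeds the forecast for consumer $1$. So $E_k\ge Y_1-(n+1)\omega$, and $|d|\ge Y_1/\sqrt n-2n\omega$.

Suppose now that this never happens. At each junction $w_k$, either the repair uses \eqref{eq:equal}, or \eqref{eq:equal} assigns a negative flux to the side arc. In both cases consumer $k$ receives at least what \eqref{eq:equal} assigns, so $d_k\le E_k/k+2\omega$. If $\beta_k=0$, we also have $d_k\le Y_k\le\eta$. Therefore
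\[
E_{k-1}\ge(1-\beta_k/k)E_k-\eta-2\omega,\qquad\text{and hence}\qquad E_k\ge P_kZ-n(\eta+3\omega).
\]
Hardy's inequality \cite[Theorem 326]{HLP} states that $\sum_kE_k^2/k^2\le4|d|^2$. It gives $|d|\ge\frac12Z_+\sqrt G-n(\eta+3\omega)$.

The vector of actual errors differs from $d$ by at most $\sqrt n\,\omega$ in norm. In either case its norm is thus at least $U-n(\eta+4\omega)$, where
\[
U=\min\Big(\tfrac12Z_+\sqrt G,\ Y_1/\sqrt n\Big).
\]
By \eqref{eq:h},
\begin{equation}\label{eq:U}
\sqrt{H(s)}\ge\|U\|_{L^2}-5n^{-4}.
\end{equation}

\emph{Step 2: the size of $U$.} Let $A=\{\min(X_1,Y_1)\ge\theta/2\}$. The inequality $\min(x,y)^2\ge x^2-x^4/y^2$ for $x\ge0$ and $y>0$ gives
\[
\E U^2\ge\tfrac14\E[Z_+^2G\one_A]-\frac{4n}{\theta^2}\E Z^4 .
\]
The $Z_r$ are independent and centered. The coefficients of the demand equation are bounded by $1$, so $\E Z_r^4=O(\tau^2)$ and $\E Z^4=O(n^2\tau^2)$.

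By reversibility, exchanging $X_r$ and $Y_r$ for any one $r$ preserves the joint law. It changes the sign of $Z_r$ and leaves $G$ and $A$ unchanged. Hence
\[
\E[Z_+^2G\one_A]=\tfrac12\E[Z^2G\one_A]=\tfrac12\sum_r\E[Z_r^2G\one_A].
\]
For $r\ge2$, let $G_r$ be $G$ with $\beta_r$ replaced by $1$. Then $G\ge G_r\ge G/4$. Since $G$ does not involve $\beta_1$, the variables $Z_r$, $G_r$ and $\one_A$ are independent. It follows that
\[
\E[Z_+^2G\one_A]\ge\frac{n-1}8\,\E Z_1^2\;P(A)\;\E G .
\]
Here $\E Z_1^2=2V(1-e^{-\kappa\tau})\ge c_\theta\kappa\tau$. From $\E\min(X_1,Y_1)=\theta-\frac12\E|Z_1|$ we get $P(A)\ge\theta/4$ for large $n$. With $p=P(\beta_1=1)$, Jensen's inequality and \eqref{eq:prod} give
\[
\E G\ge n^{-2p}\sum_{k=1}^nk^{2p-2}\ge n^{-2p}\int_1^nt^{2p-2}dt=\frac In,
\qquad I:=\int_1^nx^{-2p}dx\ge\frac12 .
\]
Altogether, $\E U^2\ge c_\theta\kappa\tau I-K_\theta n^{-9}$. Since $\kappa\tau\ge n^{-7}$, both this error term and the one in \eqref{eq:U} are negligible for large $n$. Thus $H(s)\ge c_\theta\kappa\tau I\ge c_\theta IB(s)$.

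\emph{Step 3: the value of $p$.} We have $\E[Y_1\mid X_1]\le X_1+\tau$. By \eqref{eq:tail} and Markov's inequality,
\[
p\le P(X_1>\tau)+P(X_1\le\tau,\,Y_1>\eta)\le\theta+12\theta\kappa\log n+\frac2n .
\]
Consequently, $I\ge c_\theta e^{-24\theta\kappa\log^2n}\Lambda_\theta(n)$.
\end{proof}

The choice $\kappa=1/\log^2n$ gives the full order $\Lambda_\theta(n)$. One can also fix the demand process and choose the network. For $\theta<1/2$, $\sigma=1$ and small $\kappa$, take $n=\lceil\exp((1-2\theta)/(48\theta\kappa))\rceil$. Theorems \ref{thm:lower} and \ref{thm:mixed} then show that every repair has
\[
H\ge c_\theta\exp\Big(\frac{(1-2\theta)^2}{96\,\theta\kappa}\Big)H^*.
\]

\section{A matching upper bound}\label{sec:upper}

We now show that the comb is the worst tree for projection, up to a constant. The potential must record how strongly a shortage can be concentrated on few consumers further downstream.

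Let $\varepsilon=\theta/2$. For $i\in J$ and $k\in J_i^{\rm out}$, put
\[
\rho_k(m)=\frac{n_k}{n_k+\sum_{l\in J_i^{\rm out},\,l\ne k}\min(n_l,F_l/\varepsilon)},\qquad R_k(m)=\E\,\rho_k(\beta)^2 ,
\]
where $\beta$ has independent Bernoulli coordinates with means $m_r$. The function $\rho_k^2$ is convex, because it is a convex nonincreasing function of a concave function. So $\rho_k^2\le R_k$ by Jensen's inequality. Define
\[
\Psi_r=1\quad(r\in C),\qquad \Psi_i=\sum_{k\in J_i^{\rm out}}R_k\Psi_k\quad(i\in J).
\]
The factors $R_k$ and $\Psi_k$ depend on disjoint sets of coordinates. By induction, $\Psi_i$ is affine and nonincreasing in each coordinate. Since $\rho_k\ge n_k/n_i$, induction also gives $\Psi_i\ge1/n_i$. Lemma \ref{lem:weight} in the Appendix shows that
\begin{equation}\label{eq:weight}
\Psi_i(\theta,\dots,\theta)\le K_\theta\,\Lambda_\theta(n_i)/n_i .
\end{equation}

\begin{theorem}\label{thm:upper}
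For every tree, every update schedule and all independent demands satisfying \eqref{eq:load}, projection has $H(s)\le K_\theta\Lambda_\theta(n)B(s)$.
\end{theorem}

\begin{proof}
We apply Lemma \ref{lem:pot} to
\[
\Phi_i=\frac{\Delta_-^2}{n_i}+\min\big(\varepsilon^{-2}\Psi_i\Delta_+^2,\ \Delta_+\big).
\]
Property (P1) holds because $\Delta\le1$ at a consumer.

If $\Delta\le0$, projection uses \eqref{eq:equal}, and (P2) holds with equality. Let $\Delta>0$. Then $0\le\delta_k\le n_k$, so $\sum_k\Phi_k\le\sum_k\delta_k=\Delta$. Fix $k$ and put $\zeta=\min(\delta_k/n_k,\varepsilon)$. With $\xi$ from \eqref{eq:proj} we have $\zeta\le\xi$ and $\zeta\le\varepsilon$. Hence $\delta_l\ge\zeta\min(n_l,F_l/\varepsilon)$ for $l\ne k$. Adding these inequalities and $\delta_k\ge\zeta n_k$ gives $\zeta n_k\le\rho_k\Delta$.

We claim that $\Phi_k\le\varepsilon^{-2}\Psi_k(\zeta n_k)^2$. This is clear if $\zeta n_k=\delta_k$. If $\zeta=\varepsilon$, the right-hand side is $\Psi_kn_k^2\ge n_k\ge\delta_k$, and the claim holds again. Therefore
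\[
\sum_k\Phi_k\le\varepsilon^{-2}\Delta^2\sum_k\rho_k^2\Psi_k\le\varepsilon^{-2}\Psi_i\Delta^2 ,
\]
which completes (P2).

For (P3), write $\Psi_i=\psi_0-\psi_1m_r$, where $\psi_0\ge1/n_i$ and $\psi_1\ge0$ depend only on the other coordinates. Take $L=\varepsilon^{-2}\psi_0$. For $\Delta\ge0$,
\[
\frac{\partial^2}{\partial m_r^2}\big(\Psi_i\Delta^2\big)=2\Psi_i-4\psi_1\Delta\le2\psi_0 .
\]
On this range, $\Phi_i-Lm_r^2$ is thus a minimum of two concave functions of $m_r$. It is also concave for $\Delta\le0$. Both one-sided derivatives of $\Phi_i$ vanish at $\Delta=0$, so $\Phi_i-Lm_r^2$ is concave on all of $[0,1]$.

The function $\psi_0$ is affine and nonincreasing in each coordinate. For independent coordinates with means at least $\theta$, this gives
\[
\E\psi_0\le\psi_0(\theta,\dots,\theta)\le\frac{\Psi_i(\theta,\dots,\theta)}{1-\theta}.
\]
The last step uses that $\Psi_i$ is affine in $m_r$ and nonnegative at $m_r=1$. By \eqref{eq:weight}, (P3) holds with $K=K_\theta\Lambda_\theta(n)$.
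\end{proof}

\begin{theorem}\label{thm:main}
Fix $\theta\in(0,1)$ and let $n$ be large. Consider all instances of Section \ref{sec:model} with $n$ consumers, two outgoing arcs at each junction, and $H^*>0$. Then MS3 with truncation satisfies
\[
c_\theta\Lambda_\theta(n)\le\sup\frac{H}{H^*}\le K_\theta\Lambda_\theta(n).
\]
The lower bound holds for every repair. For projection, both bounds also hold when the supremum is taken over trees with arbitrary junctions.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:upper} and $B\le H^*$, since truncation equals projection at junctions with two outgoing arcs. The lower bound follows from Theorem \ref{thm:lower} with $\kappa=1/\log^2n$ and from $H^*\le2B/\theta$.
\end{proof}

\section{Conclusion}

For lossless networks with constant velocities and independent demands, the formula behind MS3 is optimal when negative fluxes are allowed. Forbidding them raises the optimal error by a factor of at most $2/\theta$. Yet if the formula is corrected only where it turns negative, the loss can grow polynomially with the number of consumers as soon as mean demands fall below one half of their maximum. The mixed rule avoids this without further information.

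Our upper bounds do not cover damping, time-dependent velocities or correlated demands. We have also not proved the upper bound for truncation at junctions with three or more outgoing arcs, where it can differ from projection. Finally, $\sigma^2/\kappa$ grows slowly with $n$ in our examples. We do not claim that the loss is unbounded for one fixed demand process.

\section{Appendix}

\begin{lemma}\label{lem:weight}
For every tree and every arc $i$, we have $\Psi_i(\theta,\dots,\theta)\le K_\theta\Lambda_\theta(n_i)/n_i$.
\end{lemma}

\begin{proof}
The case $i\in C$ is trivial, so let $i\in J$. Let $S_d$ be binomial with parameters $d$ and $\theta$, and put $g_d=\min(d,S_d/\varepsilon)$. Then $S_d\le g_d\le d$. By Chernoff's bound,
\[
P(g_d<d)=P(S_d<\theta d/2)\le e^{-\theta d/8}.
\]
In particular, $\Var g_d\le d^2e^{-\theta d/8}\le K_\theta$. Define $\pi_d\in[0,1]$ by
\[
\E g_d=d-(1-\theta)\,d\,\pi_d .
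\]
The sequence $(\pi_d)$ is summable. For $d\ge2$ we have $\pi_d<1$, because $g_d>S_d$ when $S_d=1$. Hence $\Pi:=\prod_{d\ge2}(1-\pi_d)>0$.

\emph{Step 1: reduction to deterministic factors.} Consider a junction $v_j$ and $k\in J_j^{\rm out}$. Then $R_k(\theta,\dots,\theta)=n_k^2\,\E N^{-2}$, where $N=n_k+\sum_{l\ne k}g_{n_l}$ has independent summands. Its mean $\bar N_k$ and its variance satisfy
\[
\theta n_j+(1-\theta)n_k\le\bar N_k\le n_j,\qquad \Var N\le K_\theta(n_j-n_k).
\]
Moreover, $N\ge1$, and $N$ stochastically dominates $S_{n_j}$. We have
\[
\frac1{N^2}\le\frac1{\bar N_k^2}-\frac{2(N-\bar N_k)}{\bar N_k^3}+\frac{3(N-\bar N_k)^2}{(\theta n_j/2)^4}+\one_{\{N<\theta n_j/2\}} .
\]
For $N\ge\theta n_j/2$ this is Taylor's formula. For smaller $N$, the first three terms on the right are nonnegative. Take expectations and use $n_j-n_k\ge1$ to absorb the term $e^{-\theta n_j/8}$. With $a_k=n_j/\bar N_k$ we obtain
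\[
R_k(\theta,\dots,\theta)\le\frac{n_k^2}{n_j^2}\,a_k^2\Big(1+K_\theta\frac{n_j-n_k}{n_j^2}\Big).
\]
Along any path, the numbers $(n_j-n_k)/n_j^2\le1/n_k-1/n_j$ sum to at most $1$. Let $A_j$ be the product of the $a_k$ over the arcs of the path from $v_i$ to $v_j$, with $A_i=1$. Expanding the recursion for $\Psi_i$ gives
\begin{equation}\label{eq:amp}
\Psi_i(\theta,\dots,\theta)\le\frac{K_\theta}{n_i^2}\sum_{r\in C_i}A_r^2 .
\end{equation}
The lower bound on $\bar N_k$ gives $a_k\le1/\theta$. By the weighted inequality of arithmetic and geometric means, it also gives $a_k\le(n_j/n_k)^{1-\theta}$. Thus $A_r\le n_i^{1-\theta}$.

\emph{Step 2: few consumers have a large factor.} Put $q=1/(1-\theta)$. At a junction $v_j$, let $\mu=\sum_{k\in J_j^{\rm out}}\pi_{n_k}n_k/n_j\in[0,1]$. Then $\bar N_k\ge n_j(1-(1-\theta)\mu)$ for each $k$. Since $(1-\mu)^{1-\theta}\le1-(1-\theta)\mu$,
\begin{equation}\label{eq:super}
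\sum_{k\in J_j^{\rm out}}n_k(1-\pi_{n_k})\,a_k^q\le\frac{n_j(1-\mu)}{(1-(1-\theta)\mu)^q}\le n_j .
\end{equation}
Let $\Pi_j$ be the product of the factors $1-\pi_{n_k}$ over the arcs of the path from $v_i$ to $v_j$. Take any set $\mathcal A$ of nodes in the subtree of $v_i$, none of which lies below another. Iterating \eqref{eq:super} gives
\[
\sum_{j\in\mathcal A}n_j\,\Pi_jA_j^q\le n_i .
\]
If $v_j$ is a junction, the sizes $n_k$ along its path are distinct and at least $2$, so $\Pi_j\ge\Pi$.

Given $z>0$, let $\mathcal A$ consist of the topmost junctions with $A_j>\theta z$. Since $a_r\le1/\theta$, every consumer with $A_r>z$ lies below one of them. Therefore
\[
\#\{r\in C_i:A_r>z\}\le\sum_{j\in\mathcal A}n_j\le\frac{n_i}{\Pi\,(\theta z)^q}.
\]

\emph{Step 3: integration.} With the substitution $z=x^{1-\theta}$,
\begin{align*}
\sum_{r\in C_i}A_r^2=\int_0^\infty2z\,\#\{r\in C_i:A_r>z\}\,dz
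&\le n_i+K_\theta n_i\int_1^{n_i^{1-\theta}}z^{1-q}\,dz\\
&\le n_i+K_\theta n_i\int_1^{n_i}x^{-2\theta}dx\le K_\theta n_i\Lambda_\theta(n_i).
\end{align*}
Inserting this into \eqref{eq:amp} proves the lemma.
\end{proof}

\end{document}
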